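\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Drift Optimization Using Chosen Scenarios]{Drift Optimization of Scalar Reflected Brownian Motion\\ Using Chosen Scenarios: Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhou, Honnappa and Pasupathy solve drift optimization problems by averaging over $N$ independent paths, with a sampling error of order $N^{-1/2}$. This paper asks how small the error can be when the paths and their weights are chosen freely. The model is a scalar reflected Brownian motion on $[0,1]$ started at zero. The error is measured uniformly over convex $1$-Lipschitz running and terminal costs, and over drifts in the H\"older ball of exponent $\alpha$. For $1/2<\alpha\le1$ we prove that the smallest possible error is
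\[
N^{-\rho(\alpha)+o(1)},\qquad \rho(\alpha)=\min\Big\{\alpha,\ \frac{2\alpha+1}{2\alpha+2}\Big\}.
\]
Bounded drift rates thus give the exponent $3/4$, and the exponent changes form at $\alpha=1/\sqrt2$. The upper bound uses equal weights and comes from thinning about $N^2$ independent paths; the cost of thinning is not counted. The lower bound holds for arbitrary continuous paths, arbitrary real weights and every $\alpha\ge1/2$, already for the mean terminal value. Hence no choice of scenarios beats the order $N^{-1/2}$ at $\alpha=1/2$, and no finite smoothness yields the quasi-Monte Carlo order $N^{-1}$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
This paper concerns the number of scenarios needed in the \emph{drift optimization} model of Zhou, Honnappa and Pasupathy~\cite{ZHP}. Their first example is
\begin{equation}\tag{OPT}\label{opt}
\text{minimize } J(F):=\E\big[\tilde J\circ\Gamma(B+F)\big]\quad\text{subject to } F\in\mathcal F,
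\end{equation}
where $B$ is a Brownian motion, $\Gamma$ is the Skorokhod regulator, $\tilde J$ is a running cost plus a terminal cost, and $\mathcal F$ is an infinite-dimensional set of deterministic drifts. A scenario method solves instead
\begin{equation}\tag{S-OPT}\label{sopt}
\text{minimize } J_N(F):=\sum_{i=1}^N w_i\,\tilde J\circ\Gamma(z_i+F)\quad\text{subject to } F\in\mathcal F .
\end{equation}

Sample average approximation (SAA) takes $w_i=1/N$ and independent Brownian paths $z_i$. Under a metric entropy condition on $\mathcal F$, the sampling error in \cite[Theorems 2 and 3]{ZHP} is $O(N^{-1/2})$. The central limit theorem shows that independent paths can do no better. However, \eqref{sopt} does not require independence. Since every gradient step processes all $N$ paths, it is natural to ask what a better choice of paths can gain.

Two facts suggest opposite answers. Quasi-Monte Carlo methods approach the order $N^{-1}$ on many finite-dimensional stochastic programs. On the other hand, $N$ paths can integrate all Lipschitz functionals of Brownian motion only to accuracy $(\log N)^{-1/2}$. For H\"older drifts we show that \eqref{opt} has exponents of its own.

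\subsection{Examples}
Let $\mathcal F_\alpha$ be the unit ball of drifts with H\"older exponent $\alpha$, and put
\[
\rho(\alpha):=\min\Big\{\alpha,\frac{2\alpha+1}{2\alpha+2}\Big\}
=\begin{cases}\alpha,& 1/2\le\alpha\le1/\sqrt2,\\[2pt] \dfrac{2\alpha+1}{2\alpha+2},&\alpha\ge1/\sqrt2.\end{cases}
\]
In this introduction, the \emph{error} is the supremum of $|J_N-J|$ over the feasible drifts and over convex $1$-Lipschitz running and terminal costs. The process is scalar, starts at zero and has horizon $1$.

\begin{example}
Suppose the net input rate of a Brownian queue may be any function of time with values in $[-1,1]$. Then $\mathcal F=\mathcal F_1$, and the smallest error is $N^{-3/4+o(1)}$. Accuracy $\delta$ takes $\delta^{-4/3+o(1)}$ chosen scenarios, against order $\delta^{-2}$ independent ones.
\end{example}

\begin{example}
The drifts in \cite[Example 1]{ZHP} lie in $W^{1,2}_0$. The ball $\{\|F'\|_2\le1\}$ contains $\mathcal F_1$, so its error is at least $N^{-3/4-o(1)}$. For $p>2$, the ball $\{\|F'\|_p\le1\}$ is contained in $\mathcal F_{1-1/p}$, so there chosen scenarios beat Monte Carlo by a power of $N$.
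\end{example}

\begin{example}
The ball $\mathcal F_\alpha$ has metric entropy of order $\delta^{-1/\alpha}$ at scale $\delta$, and \cite{ZHP} assumes an entropy bound of this form with $\alpha>1$. For these balls we show that the smallest error lies between $N^{-\rho(\alpha)-o(1)}$ and $N^{-3/4+o(1)}$. We do not determine the exponent in this range.
\end{example}

\subsection{Contributions}
\begin{enumerate}
\item (Finitely many relevant times) Let $1/2<\alpha\le1$ and fix $t$. As $F$ ranges over $\mathcal F_\alpha$, the busy period in progress at $t$ can start at only finitely many times, which depend on the Brownian path. Lemma~\ref{lem:intensity} bounds their joint law. Proposition~\ref{prop:patterns} bounds the amount of information about them that is needed to decide which one a given drift selects.

\item (Upper bound) For $1/2<\alpha\le1$, Theorem~\ref{thm:upper} gives $N$ equally weighted paths with error at most $N^{-\rho(\alpha)+o(1)}$. The same paths serve all the drifts and costs.

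\item (Lower bound) For every $\alpha\ge1/2$, Theorem~\ref{thm:lower} shows that any $N$ continuous paths with any real weights have error at least $N^{-\rho(\alpha)-o(1)}$. The single cost $\tilde J(x)=x(1)$ suffices. The two terms in $\rho$ come from different obstructions. The first is that $N$ paths cannot resolve the start of the last busy period below the time scale $1/N$. The second comes from paths on which many possible starting times are nearly tied.
\end{enumerate}

\subsection{Roadmap}
Section~\ref{sec:prior} reviews related work, and Section~\ref{sec:def} fixes the model. Section~\ref{sec:contact} studies the possible starting times of a busy period. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two bounds, and Section~\ref{sec:opt} applies them to \eqref{sopt}. Section~\ref{sec:conc} lists what remains open. The appendices prove the Brownian estimates.

\section{Positioning and Prior Art}\label{sec:prior}
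We know of no earlier bound that improves on $N^{-1/2}$ by a power of $N$ uniformly over an infinite-dimensional class of drifts in \eqref{opt}. Nor do we know of a lower bound for this problem that covers all scenario sets. The closest work is as follows.

\subsection{Independent sampling}
Besides \cite{ZHP}, Xie, Ma and Xin~\cite{XMX} study time-varying base-stock policies, a discrete-time relative of \eqref{opt}. They show that the uniform error of independent sampling has order $N^{-1/2}$, whatever the horizon.

\subsection{Scenario generation and quadrature}
Choosing scenarios to minimize the uniform error of the objective is the problem-based approach of Henrion and R\"omisch~\cite{HR}. Le\"ovey and R\"omisch~\cite{LR} analyze quasi-Monte Carlo for finite-dimensional two-stage programs. Ouyang, Dick and Ye~\cite{ODY} give lattice rule bounds that are uniform in the time step, for a given diffusion with smooth drift and payoff. For the class of all Lipschitz functionals, deterministic quadrature is equivalent to quantization, which gives the order $(\log N)^{-1/2}$ quoted above; see \cite{CDMR}.

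\subsection{Geometric discrepancy}
The order $N^{-3/4}$ is that of the discrepancy of half-planes~\cite{Al,Ma95}. Matou\v sek~\cite{Ma00} showed that taking a Cartesian product of planar discs costs only a factor $N^{\eps}$. Our decomposition in Section~\ref{sec:contact} is in the same spirit. Here the number of factors is random and unbounded, the factors are dependent, and their boundaries range over a H\"older ball. Our lower bound is related to Roth's orthogonal function method~\cite{Ro}, which exploits boxes containing no sample point. A scenario is a whole path of arbitrary shape, so we must first identify the boxes that it occupies.

\subsection{Thinning}
We thin a large sample with the Gram--Schmidt walk of Bansal, Dadush, Garg and Lovett~\cite{BDGL}. Repeated halving with sub-Gaussian signs is used by Dwivedi and Mackey~\cite{DM} and by Bansal and Jiang~\cite{BJ}. The device of splitting an integrand into a balanced part and a remainder that behaves as under random sampling appears in \cite{HSSZ,BJ}. What is new here is the family of sets to be balanced and its analysis.

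\subsection{Brownian minorants}
For $\alpha=1$, the set in Definition~\ref{def:contact} is the contact set of a Lipschitz minorant. Abramson and Evans~\cite{AE} studied this set on the whole line and showed that it is discrete for Brownian motion. The barrier estimate \eqref{eq:barrier} is of the type proved by Uchiyama~\cite{Uc}. We include a short proof of the uniform version that we need.

\section{Key Definitions and Notation}\label{sec:def}
The norm $\|\cdot\|$ is the supremum norm on $[0,1]$. Dyadic intervals are the sets $[j2^{-n},(j+1)2^{-n})\subset[0,1)$. The constants $C,c>0$ may change from line to line. They depend only on $\alpha$ and on parameters declared fixed, and never on $N$, $m$, $t$ or the drift.

\begin{definition}[H\"older Ball]
Write $\alpha=p+\beta$ with $p\ge0$ an integer and $0<\beta\le1$. The set $\mathcal F_\alpha$ consists of the $F\in C^p[0,1]$ with $F(0)=0$, $\|F^{(j)}\|\le1$ for $1\le j\le p$, and $|F^{(p)}(t)-F^{(p)}(u)|\le|t-u|^\beta$ for all $t,u$. It is convex and compact, and $\mathcal F_\alpha\subset\mathcal F_1$ when $\alpha\ge1$.
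\end{definition}

\begin{definition}[Scenario Rule]
A \emph{rule of size $N$} consists of paths $z_1,\dots,z_N\in C[0,1]$ and weights $w_1,\dots,w_N\in\mathbb R$. It defines $J_N$ as in \eqref{sopt}.
\end{definition}

\subsection{Key Assumptions}
The following assumptions hold throughout.

\begin{assumption}
$B$ is a standard scalar Brownian motion on $[0,1]$ with $B_0=0$, and
\[
\Gamma(y)(t)=y(t)+\sup_{0\le u\le t}(-y(u))_+ .
\]
\end{assumption}

\begin{assumption}
The cost belongs to the class $\mathcal J$ of functionals
\[
\tilde J(x)=\int_0^1g(x(t))\,dt+G(x(1)),
\]
where $g,G:[0,\infty)\to\mathbb R$ are convex and $1$-Lipschitz.
\end{assumption}

For a set $E$ of paths we abbreviate $\Pp(B\in E)$ to $\Pp(E)$.

\section{Contact Sets of the Skorokhod Regulator}\label{sec:contact}
In this section and the next, $1/2<\alpha\le1$ and paths start at zero. For $F\in\mathcal F_\alpha$,
\[
\Gamma(z+F)(t)=z(t)+F(t)-\min_{u\le t}\,(z+F)(u).
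\]
The pathwise derivative in \cite[Proposition 1]{ZHP} is expressed through the times at which this minimum is attained. We collect these times over all feasible drifts.

\begin{definition}[Contact Set]\label{def:contact}
For $0<t\le1$, let
\[
\mathcal K_t(z):=\{u\in[0,t]:\ z(v)\ge z(u)-|v-u|^\alpha\text{ for all }v\in[0,t]\},\qquad K_t(z):=\#\mathcal K_t(z).
\]
For a bounded function $H$, let
\[
X^H_t(z):=z(t)+H(t)-\inf_{u\in\mathcal K_t(z)}(z+H)(u).
\]
\end{definition}

If $F\in\mathcal F_\alpha$, every minimizer of $z+F$ on $[0,t]$ belongs to $\mathcal K_t(z)$. Hence
\begin{equation}\label{eq:X}
X^F_t(z)=\Gamma(z+F)(t)\ \text{ for }F\in\mathcal F_\alpha,\qquad |X_t^H-X_t^{H'}|\le2\|H-H'\|\ \text{ for all }H,H'.
\end{equation}

\begin{lemma}\label{lem:intensity}
There is $C_0=C_0(\alpha)$ such that the following holds for each $t\in(0,1]$. Almost surely $\mathcal K_t(B)\subset(0,t)$. For every $k\ge1$ and Borel $f\ge0$,
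\[
\E\sum_{\substack{u_1<\dots<u_k\\ u_j\in\mathcal K_t(B)}}f\big(u,(B_{u_{j+1}}-B_{u_j})_{j<k}\big)
\le C_0^k\int\frac{f(u,x)}{\sqrt{u_1(t-u_k)}}\prod_{j<k}\frac{\one\{|x_j|\le r_j^\alpha\}}{r_j^{3/2}}\,du\,dx .
\]
Here $r_j=u_{j+1}-u_j$, and the integral is over $0<u_1<\dots<u_k<t$ and $x\in\mathbb R^{k-1}$.
\end{lemma}

Integrating out $x_j$ leaves $r_j^{\alpha-3/2}$, which is integrable exactly when $\alpha>1/2$. We next record the contact points of a path at varying precision.

\begin{definition}[Boxes and Patterns]\label{def:pattern}
Fix $t\in(0,1]$ and an integer $m\ge0$. For $n\ge0$ put $\eta_n=2^{-\lfloor\alpha n\rfloor}$. A \emph{box of level $n$} is a set
\[
I'\times[j\eta_n,(j+1)\eta_n)\subset[0,1)\times[-1,1),\qquad j\in\mathbb Z,
\]
whose \emph{column} $I'$ is a dyadic interval of length $2^{-\min(n,m)}$. The level is part of the label of a box. The boxes of successive levels form nested partitions of the strip $[0,1)\times[-1,1)$.

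A \emph{pattern of order $m$ at time $t$} is a tuple $\pi=(k,i,I,(Q_j)_{j\le k,\,j\ne i})$, where $1\le i\le k$, $I$ is a dyadic interval of length $2^{-m}$, and the $Q_j$ are boxes of any levels. The set $E_\pi$ consists of the paths $z$ for which $\mathcal K_t(z)=\{u_1<\dots<u_k\}$,
\[
u_i\in I,\qquad\text{and}\qquad p_j:=(u_j,\,z(u_j)-z(u_i))\in Q_j\quad\text{for all }j\ne i.
\]
\end{definition}

Call $H:[0,1]\to\mathbb R$ an \emph{$m$-step drift} if it is constant on each dyadic interval of length $2^{-m}$, and its oscillation on every dyadic interval $I$ is at most $2|I|^\alpha$. These functions form a convex set.

\begin{proposition}\label{prop:patterns}
Fix $\eps>0$ and $\vartheta\in(\frac1{1+\alpha},\frac23)$.
\begin{enumerate}
\item[(a)] For every $A\ge1$, $\sup_{0<t\le1}\E A^{K_t(B)}<\infty$.
\item[(b)] For all $m,t$ and every path $z$ with $K_t(z)<\infty$, the patterns of order $m$ at time $t$ satisfy
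\[
\sum_{\pi:\,z\in E_\pi}\Pp(E_\pi)^\eps\le C^{K_t(z)}.
\]
\item[(c)] For all $m,t$ and every $m$-step drift $H$, there is a family $\Pi_t(H)$ of patterns of order $m$ at time $t$ whose sets $E_\pi$ are disjoint and have total probability one. On each such $E_\pi$, the point $u_i$ is the unique minimizer of $z+H$ on $\mathcal K_t(z)$. Moreover,
\[
\sum_{\pi\in\Pi_t(H)}\Pp(E_\pi)^\vartheta\le C\,2^{m(1-\vartheta)}.
\]
For each $\pi$, the condition $\pi\in\Pi_t(H)$ is Borel in $H$.
\end{enumerate}
\end{proposition}

Parts (a) and (b) say that a typical path lies in few likely patterns. Part (c) says that, for any one drift, few patterns carry most of the probability. The proofs are in Appendix~\ref{app:contact}.

\section{Rate of Convergence of Thinned SAA}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $1/2<\alpha\le1$ and $\eps>0$. There is $C=C(\alpha,\eps)$ such that for every $N$ some rule of size $N$ with $w_i=1/N$ satisfies
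\[
\sup_{\tilde J\in\mathcal J}\ \sup_{F\in\mathcal F_\alpha}|J_N(F)-J(F)|\le C\,N^{-\rho(\alpha)+\eps}.
\]
\end{theorem}

We use the following theorem \cite[Theorem 1.3]{BDGL}. \emph{For any finitely many vectors $a_j$ of norm at most $1$ in a Euclidean space, there are random signs $\sigma_j$ such that $\E\exp\langle\Theta,\sum_j\sigma_ja_j\rangle\le\exp(20|\Theta|^2)$ for every vector $\Theta$.}

\begin{lemma}\label{lem:halve}
Let $M$ be even, let $\Lambda>0$, and let $v_1,\dots,v_M$ be Euclidean vectors with $|v_a|^2\le\Lambda$. There are random signs $\sigma_a$ with mean zero and $\sum_a\sigma_a=0$ such that, for all vectors $\theta$ and all $\zeta\in\mathbb R^M$,
\[
\E\exp\sum_a\sigma_a\big(\langle\theta,v_a\rangle+\zeta_a\big)\le\exp\big(120(\Lambda|\theta|^2+|\zeta|^2)\big).
\]
\end{lemma}

\begin{proof}
Let $e_a$ be the standard basis of $\mathbb R^M$. Apply the quoted theorem to the $M/2$ vectors
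\[
6^{-1/2}\big((v_{2a-1}-v_{2a})/\sqrt\Lambda,\ e_{2a-1}-e_{2a}\big).
\]
Call the resulting signs $\sigma_{2a-1}$, set $\sigma_{2a}=-\sigma_{2a-1}$, and take $\Theta=\sqrt6(\sqrt\Lambda\,\theta,\zeta)$. Expanding the inequality near $(\theta,\zeta)=0$ shows that $\E\sigma_a=0$.
\end{proof}

By \emph{thinning} we mean the following procedure. Start from $M_0$ independent Brownian paths. Attach vectors to the current paths, draw signs by Lemma~\ref{lem:halve}, keep the paths with sign $+1$, and repeat. Write $P_Mf$ for the average of $f$ over the sample when its size is $M$, and put $Pf=\E f(B)$. Since the signs have mean zero, $\E P_Mf=Pf$ for every integrable $f$.

\begin{lemma}\label{lem:count}
For any thinning and any fixed measurable $\psi:C[0,1]\to[0,1]$,
\[
\E\exp(MP_M\psi/240)\le\exp(MP\psi/60).
\]
\end{lemma}

\begin{proof}
Put $T_M=MP_M\psi$, so that $T_{M/2}=\frac12T_M+\frac12\sum_a\sigma_a\psi(z_a)$. By Lemma~\ref{lem:halve} and $\psi^2\le\psi$,
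\[
\E e^{\beta T_{M/2}}\le\E e^{(\beta/2+30\beta^2)T_M}.
\]
Let $\beta_0=1/240$ and $\beta_{j+1}=\frac12\beta_j(1+60\beta_j)$. Then $\beta_{j+1}\le\frac58\beta_j$, so $\prod_j(1+60\beta_j)\le e^{2/3}<2$ and $\beta_j\le2^{1-j}\beta_0$. If $M_0=2^jM$, independence of the initial paths gives
\[
\E e^{\beta_0T_M}\le\E e^{\beta_jT_{M_0}}\le e^{2\beta_jM_0P\psi}\le e^{4\beta_0MP\psi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $N\ge2$. Fix $\eps\in(0,1)$ and $\vartheta\in(\frac1{1+\alpha},\frac23)$. Put
\[
L=\lceil\log_2N\rceil,\qquad m^*=\lfloor\log_2N\rfloor,\qquad M_0=2^{m^*+1}N\in(N^2,2N^2].
\]
We thin $M_0$ paths down to $N$ and bound the expected error.

\emph{Step 1: Reduction to hinge costs.}
Let $\mu$ be either the uniform probability on the grid $\{j/N^3:1\le j\le N^3\}$ or the point mass at $1$. Define
\[
\phi^\mu_{H,x}(z)=\sum_t\mu(t)\,(X_t^H(z)-x)_+ .
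\]
A convex $1$-Lipschitz function on $[0,\infty)$ has the form $g(y)=g(0)+\int_{[0,\infty)}(y-x)_+\,\nu(dx)$, where $\nu$ has total variation at most $3$.

Replacing the time integral in $\tilde J$ by the grid average changes the cost by at most $2(\omega(z)+N^{-3\alpha})$, where $\omega(z)$ is the modulus of continuity of $z$ at $N^{-3}$. For $x\ge L$ and $F\in\mathcal F_\alpha$ we have $0\le\phi^\mu_{F,x}(z)\le(2\|z\|+2-L)_+$. Neither bound depends on $F$ or on the cost, and both have mean at most $C/N$. By \eqref{eq:X}, the expected error is therefore at most
\begin{equation}\label{eq:reduce}
6\,\E\sup_{\mu,\ F\in\mathcal F_\alpha,\ 0\le x\le L}\big|(P_N-P)(\phi^\mu_{F,x}-\phi^\mu_{0,L})\big|+C/N .
\end{equation}

\emph{Step 2: Chaining.}
On each dyadic interval of length $2^{-m}$, let $F_m$ be the value of $F$ at the left endpoint, rounded down to a multiple of $2^{-\alpha m}$. Put $F_m(1)=F_m(1-)$. Then $F_m$ is an $m$-step drift and $\|F-F_m\|\le2\cdot2^{-\alpha m}$. Its first value is $0$, and consecutive values differ by $0$ or $\pm2^{-\alpha m}$. So there are at most $3^{2^m}$ possibilities for $F_m$.

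Let $x_m$ be $x$ rounded down in the same way, and put $(F_{-1},x_{-1})=(0,L)$. Let $\mathcal D_m$ be the set of all the functions $\phi^\mu_{F_m,x_m}-\phi^\mu_{F_{m-1},x_{m-1}}$. Then
\[
\log(2\,\#\mathcal D_m)\le CL2^m,\qquad 2\|F_m-F_{m-1}\|+|x_m-x_{m-1}|\le b_m:=CL2^{-\alpha m}.
\]
In particular, every $f\in\mathcal D_m$ is bounded by $b_m$. By telescoping, the supremum in \eqref{eq:reduce} is at most
\begin{equation}\label{eq:chain}
\sum_{m=0}^{m^*}\max_{f\in\mathcal D_m}|(P_N-P)f|+CN^{-\alpha}.
\end{equation}
For the initial sample, Hoeffding's inequality and $\alpha>1/2$ give
\begin{equation}\label{eq:initial}
\E\max_{f\in\mathcal D_m}|(P_{M_0}-P)f|\le Cb_m\sqrt{L2^m/M_0}\le CL^{3/2}/N .
\end{equation}

\emph{Step 3: The vectors to be balanced.}
Let the current sample be $z_1,\dots,z_M$, where $2N\le M\le M_0$. Call a pattern $\pi$ of order $m\le m^*$ at a grid time $t$ \emph{heavy} if $\Pp(E_\pi)\ge1/M$.

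For each heavy $\pi$, rank the current paths in $E_\pi$ in decreasing order of $V_\pi(z):=z(t)-z(u_i)$. A \emph{block} of $\pi$ is a nonempty set consisting of the paths with ranks in $(j2^l,(j+1)2^l]$, for some integers $j,l\ge0$ with $2^l\le M$. Each path lies in at most $CL$ blocks of $\pi$. Each initial segment of the ranking is a disjoint union of at most $CL$ blocks.

The vector $v_a$ has one coordinate for each choice of $\mu$, grid time $t$, heavy pattern at time $t$, and block of that pattern. This coordinate equals $\sqrt{\mu(t)}$ if $z_a$ is in the block, and $0$ otherwise. By Proposition~\ref{prop:patterns}(b), a path $z$ lies in at most $(m^*+1)M^\eps C^{K_t(z)}$ heavy patterns at time $t$. Hence
\[
|v_a|^2\le CL^2M^\eps\sum_{\mu,t}\mu(t)\,C^{K_t(z_a)}.
\]
For a Brownian path, the last sum has a bounded moment of order $1/\eps$, by Proposition~\ref{prop:patterns}(a) and Jensen's inequality. Its maximum over the initial sample thus has mean at most $CM_0^\eps$. We apply Lemma~\ref{lem:halve} with $\Lambda=1+\max_a|v_a|^2$, which satisfies
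\begin{equation}\label{eq:Lambda}
\E\Lambda\le CN^{5\eps}.
\end{equation}

\emph{Step 4: Decomposing a link of the chain.}
Fix $f\in\mathcal D_m$ and one representation $f=\phi^\mu_{F_m,x_m}-\phi^\mu_{F_{m-1},x_{m-1}}$. For $s\in[0,1]$, let $(H^s,x^s)$ interpolate linearly from $(F_{m-1},x_{m-1})$ to $(F_m,x_m)$. Each $H^s$ is an $m$-step drift. The function $s\mapsto(X_t^{H^s}(z)-x^s)_+$ is convex and $b_m$-Lipschitz. If $f_{s,t}(z)$ denotes its right derivative, then
\[
f=\sum_t\mu(t)\int_0^1f_{s,t}\,ds.
\]

Let $\pi\in\Pi_t(H^s)$ and $z\in E_\pi$. The contact set is finite and the minimizer is unique, so for $s'$ near $s$,
\[
X_t^{H^{s'}}(z)-x^{s'}=V_\pi(z)+H^{s'}(t)-H^{s'}(I)-x^{s'},
\]
where $H^{s'}(I)$ is the constant value on $I$. On $E_\pi$, therefore, $f_{s,t}$ is a constant of size at most $b_m$ times the indicator of a set $\{V_\pi>y\}$ or $\{V_\pi\ge y\}$. On the sample, such a set is an initial segment of the ranking.

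Put $\Xi=M^\vartheta2^{m(1-\vartheta)}$, and note that $\Xi\ge2^m$. By Proposition~\ref{prop:patterns}(c),
\[
\sum_{\pi\in\Pi_t(H^s)}\min\{1,M\Pp(E_\pi)\}\le\sum_{\pi\in\Pi_t(H^s)}(M\Pp(E_\pi))^\vartheta\le C\Xi .
\]
So $\Pi_t(H^s)$ contains at most $C\Xi$ heavy patterns, and the set $\mathcal R_{s,t}$ of paths lying in none of them has probability at most $C\Xi/M$. On the sample, $f_{s,t}$ is thus a combination of at most $CL\Xi$ block indicators with coefficients bounded by $b_m$, plus a remainder bounded by $b_m\one_{\mathcal R_{s,t}}$.

Let $\theta_{s,t}$ be the vector of these coefficients. Let $\theta$ have components $\sqrt{\mu(t)}\int_0^1\theta_{s,t}\,ds$ in the coordinates indexed by $(\mu,t)$, and zero elsewhere. Jensen's inequality gives
\begin{equation}\label{eq:decomp}
f(z_a)=\langle\theta,v_a\rangle+\zeta_a,\qquad|\theta|^2\le Cb_m^2L\Xi,\qquad\zeta_a^2\le b_m^2\psi_f(z_a),
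\end{equation}
where $\psi_f=\sum_t\mu(t)\int_0^1\one_{\mathcal R_{s,t}}\,ds$. The function $\psi_f$ does not depend on the sample, takes values in $[0,1]$, and satisfies $MP\psi_f\le C\Xi$. Lemma~\ref{lem:count} now yields
\begin{equation}\label{eq:psi}
\E\max_{f\in\mathcal D_m}MP_M\psi_f\le C(\Xi+\log\#\mathcal D_m)\le CL\Xi .
\end{equation}

\emph{Step 5: Summation.}
We have $(P_{M/2}-P_M)f=M^{-1}\sum_a\sigma_af(z_a)$. Condition on the current sample, and apply Lemma~\ref{lem:halve}, \eqref{eq:decomp} and the maximal inequality for sub-Gaussian variables. Then take expectations, using \eqref{eq:Lambda}, \eqref{eq:psi} and Jensen's inequality. The result is
\begin{equation}\label{eq:step}
\begin{aligned}
\E\max_{f\in\mathcal D_m}|(P_{M/2}-P_M)f|
&\le\frac CM\sqrt{L2^m}\;b_m\sqrt{L\,\Xi\,N^{5\eps}}\\
&\le CL^2N^{5\eps/2}M^{-1+\vartheta/2}\,2^{m(1-\alpha-\vartheta/2)}.
\end{aligned}
\end{equation}
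Sum over $M=2N,4N,\dots,M_0$ and over $m\le m^*$. Together with \eqref{eq:reduce}--\eqref{eq:initial}, this bounds the expected error by
\[
CL^3N^{5\eps/2}\big(N^{-1+\vartheta/2}+N^{-\alpha}\big).
\]
Some outcome of the thinning does at least as well. As $\vartheta\downarrow1/(1+\alpha)$, the exponent $1-\vartheta/2$ tends to $(2\alpha+1)/(2\alpha+2)$. Since $\eps$ was arbitrary, the theorem follows.
\end{proof}

\section{A Lower Bound for Every Scenario Rule}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\alpha\ge1/2$, $\eps>0$ and $\tilde J(x)=x(1)$. There is $c=c(\alpha,\eps)>0$ such that every rule of size $N$ satisfies
\[
\sup_{F\in\mathcal F_\alpha}|J_N(F)-J(F)|\ge c\max\Big\{N^{-\alpha},\ N^{-\frac{2\alpha+1}{2\alpha+2}-\eps}\Big\}.
\]
\end{theorem}

The proof places small bumps in $k$ separate time windows and takes a mixed difference, with one bump from each window. A path contributes to this difference only if all $k$ bumps compete for its extremum. One scenario can do so for few configurations of bumps, whereas Brownian motion spreads its contribution over many.

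\subsection{Test Drifts}
Fix $k\ge1$ and put $a=1/(2k+1)$. The \emph{windows} are $A_j=[(2j-1)a,2ja]$ for $1\le j\le k$. Choose smooth functions $\chi_j$ with values in $[0,1]$ and disjoint supports in $(0,1)$, such that $\chi_j=1$ on $A_j$.

Cut each window into $n$ closed \emph{cells} of length $\ell=a/n$. For a parameter $\delta\in(0,1/2)$, the \emph{plateau} of a cell $I$ consists of its points at distance at least $\delta\ell$ from its endpoints. Let $\psi_I$ be a bump with values in $[0,1]$ that is supported in the interior of $I$ and equals $1$ on the plateau. All the bumps are translates and dilates of one smooth function. Put $\eta=c_0n^{-\alpha}$ and
\[
H_{\xi,\sigma}=\sum_{j=1}^k\xi_j\chi_j+\eta\sum_I\sigma_I\psi_I,\qquad\xi\in[0,8\xi_0]^k,\quad\sigma\in\{0,1\}^{kn}.
\]
A cell $I$ is \emph{raised} if $\sigma_I=1$.

Fix $\xi_0\in(0,1/8]$ so small that the first sum always lies in $\frac12\mathcal F_\alpha$. The $j$th derivative of the second sum is bounded by a constant times $\eta\ell^{-j}$. Hence, for each $\delta$ and all sufficiently small $c_0\le\xi_0$, the second sum also lies in $\frac12\mathcal F_\alpha$ for all $n$ and $\sigma$. We only use such $c_0$, so $-H_{\xi,\sigma}\in\mathcal F_\alpha$.

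Write $\mathsf m(y)=\max\{0,\max_ty(t)\}$, $y_i=-z_i$ and $W=-B$. Since $H_{\xi,\sigma}(1)=0$,
\begin{equation}\label{eq:D}
D(\xi,\sigma):=(J_N-J)(-H_{\xi,\sigma})=\sum_iw_iz_i(1)+\sum_iw_i\,\mathsf m(y_i+H_{\xi,\sigma})-\E\,\mathsf m(W+H_{\xi,\sigma}).
\end{equation}

\subsection{Mixed Differences}
For a function of $\sigma$, let $\partial_I$ denote its value with $\sigma_I=1$ minus its value with $\sigma_I=0$. A \emph{transversal} is a set $S=\{I_1,\dots,I_k\}$ of cells with $I_j\subset A_j$. Put
\[
\partial_S=\partial_{I_1}\cdots\partial_{I_k},\qquad \Delta_S(y;\xi,\sigma)=(-1)^{k-1}\partial_S\,\mathsf m(y+H_{\xi,\sigma}),\qquad b_I(y)=\max_I\,(y+\eta\psi_I).
\]

\begin{lemma}\label{lem:mixed}
Let $y\in C[0,1]$, and let $o$ be the value of $\mathsf m(y+H_{\xi,\sigma})$ after setting $\sigma_I=0$ for all $I\in S$. Then
\[
\Delta_S(y;\xi,\sigma)=\Big(\min_j\,\big(b_{I_j}(y)+\xi_j\big)-o\Big)_+ .
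\]
This vanishes in each of the following cases:
\begin{enumerate}
\item[(i)] two of the numbers $b_{I_j}(y)+\xi_j$ differ by more than $\eta$;
\item[(ii)] some window $A_j$ contains a raised cell $I\ne I_j$ with $b_I(y)\ge b_{I_j}(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $x_j=(b_{I_j}(y)+\xi_j-o)_+$. If the raised cells of $S$ are those with indices in $T\ne\emptyset$, then $\mathsf m(y+H_{\xi,\sigma})=o+\max_{j\in T}x_j$. The formula follows from the identity
\[
\sum_{T\ne\emptyset}(-1)^{\#T-1}\max_{j\in T}x_j=\min_jx_j.
\]
Since $o\ge b_{I_j}(y)+\xi_j-\eta$ for every $j$, the minimum is zero in case (i). In case (ii), $o\ge b_I(y)+\xi_j$, so $x_j=0$.
\end{proof}

Give the set of pairs $(S,\xi)$ the product of counting measure and Lebesgue measure, and put
\[
\underline\Delta(S,\xi)=\E\min_\sigma\Delta_S(W;\xi,\sigma)\ge0.
\]
The next lemma is proved in Appendix~\ref{app:lower}.

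\begin{lemma}\label{lem:spread}
One can choose $\delta,c_0,v_0,c>0$, depending only on $k$ and $\alpha$, so that the following hold for every $n$.
\begin{enumerate}
\item[(a)] If $\mathcal U$ is a Borel set of pairs whose complement has measure at most $v_0n^k$, then $\int_{\mathcal U}\underline\Delta\ge c\,\eta^k$.
\item[(b)] If $k=1$ and $\sigma$ raises at most $v_0n$ cells, then
\[
\E\,\mathsf m(W+H_{0,\one})-\E\,\mathsf m(W+H_{0,\sigma})\ge c\,\eta,
\]
where $\one$ raises every cell.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $e$ be the supremum in the theorem, so that $|D|\le e$. For each scenario $i$ and each window, rank the cells in decreasing order of $b_I(y_i)$, breaking ties arbitrarily. The ranking does not depend on $\xi$ or $\sigma$.

\emph{The first bound.}
Take $k=1$ and $n=\lceil N/v_0\rceil$. Let $\sigma$ raise exactly the cells that are ranked first by some scenario. Then $\mathsf m(y_i+H_{0,\sigma})=\mathsf m(y_i+H_{0,\one})$ for every $i$. By \eqref{eq:D} and Lemma~\ref{lem:spread}(b),
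\[
2e\ge D(0,\sigma)-D(0,\one)\ge c\,\eta\ge cN^{-\alpha}.
\]

\emph{The second bound.}
Fix $k\ge2$ and $\eps'>0$, and put
\[
n=\Big\lceil N^{\frac1{k(1+\alpha)-\alpha}+\eps'}\Big\rceil,\qquad R=\lceil\log_2(2kNn^k)\rceil .
\]
By adding scenarios of weight zero and adjusting $c$, we may assume that $N$ is large. Then $R\le n$.

Call a pair $(S,\xi)$ \emph{occupied} if there is a scenario $i$ such that, for every $j$, the cell $I_j$ is among the top $R$ of its window and
\[
\big|b_{I_j}(y_i)+\xi_j-b_{I_1}(y_i)-\xi_1\big|\le\eta .
\]
The occupied pairs have measure at most $NR^k(2\eta)^{k-1}$, which is at most $v_0n^k$ for large $N$. Let $\mathcal U$ be the set of unoccupied pairs.

Now let $\sigma$ be uniform on $\{0,1\}^{kn}$. Let $\mathcal G$ be the event that, for every scenario and every window, at least one of the top $R$ cells is raised. Then
\[
\Pp_\sigma(\mathcal G^c)\le kN2^{-R}\le n^{-k}/2.
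\]
If $(S,\xi)\in\mathcal U$ and $\sigma\in\mathcal G$, every scenario falls under one of the two cases of Lemma~\ref{lem:mixed}. Whatever the weights are, \eqref{eq:D} then gives
\[
(-1)^k\partial_SD(\xi,\sigma)=\E\,\Delta_S(W;\xi,\sigma)\ge\underline\Delta(S,\xi).
\]
Off $\mathcal G$ we use $|\partial_SD|\le2^ke$. Hence
\begin{equation}\label{eq:coef}
|\E_\sigma\partial_SD(\xi,\sigma)|\ge\tfrac12\underline\Delta(S,\xi)-2^ke\,n^{-k}\qquad\text{for }(S,\xi)\in\mathcal U .
\end{equation}

On the other hand, $\E_\sigma\partial_SD=2^k\,\E_\sigma\big[D\prod_{I\in S}(2\sigma_I-1)\big]$, and these products are orthonormal. There are $n^k$ transversals. The Cauchy--Schwarz and Bessel inequalities give, for every $\xi$,
\[
\sum_S|\E_\sigma\partial_SD(\xi,\sigma)|\le2^kn^{k/2}e .
\]
Integrate \eqref{eq:coef} over $\mathcal U$ and apply Lemma~\ref{lem:spread}(a). This yields $c\,\eta^k\le2^k(n^{k/2}+1)e$, and so
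\[
e\ge c\,n^{-k(\alpha+1/2)}\ge c\,N^{-\frac{k(\alpha+1/2)}{k(1+\alpha)-\alpha}-k(\alpha+1/2)\eps'} .
\]
The fraction tends to $(2\alpha+1)/(2\alpha+2)$ as $k\to\infty$. Choose $k$ large and then $\eps'$ small.
\end{proof}

\section{Asymptotically Optimal Scenario Sets}\label{sec:opt}
Let
\[
e_N(\alpha)=\inf\ \sup_{\tilde J\in\mathcal J}\ \sup_{F\in\mathcal F_\alpha}|J_N(F)-J(F)|,
\]
where the infimum is over all rules of size $N$. Theorems~\ref{thm:upper} and~\ref{thm:lower} combine as follows.

\begin{corollary}\label{cor:main}
For $1/2<\alpha\le1$,
\[
\lim_{N\to\infty}\frac{\log e_N(\alpha)}{\log N}=-\rho(\alpha).
\]
The limit is the same if the weights must equal $1/N$, or if $\mathcal J$ is replaced by the single cost $x\mapsto x(1)$.
\end{corollary}

The uniform error also governs optimal values once the drift carries a deterministic cost $\Psi$, such as a price for capacity.

\begin{corollary}\label{cor:value}
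Fix $\eps>0$.
\begin{enumerate}
\item[(a)] Let $1/2<\alpha\le1$ and use the rule of Theorem~\ref{thm:upper}. Let $\tilde J\in\mathcal J$, let $\mathcal F\subset\mathcal F_\alpha$ be closed and nonempty, and let $\Psi$ be continuous on $\mathcal F$. If $J_N+\Psi$ is minimized over $\mathcal F$ in place of $J+\Psi$, then the error in the optimal value and the true optimality gap of every minimizer are at most $CN^{-\rho(\alpha)+\eps}$.
\item[(b)] Let $\alpha\ge1/2$ and $\tilde J(x)=x(1)$. For every rule of size $N$ with nonnegative weights, there is a bounded linear functional $\Psi$ such that
\[
\Big|\min_{\mathcal F_\alpha}(J_N+\Psi)-\min_{\mathcal F_\alpha}(J+\Psi)\Big|\ge cN^{-\rho(\alpha)-\eps}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Both quantities in (a) are at most twice the uniform error.

In (b), $J$ and $J_N$ are convex and continuous on $C[0,1]$. Let $F_0$ maximize $|J_N-J|$ on $\mathcal F_\alpha$. Let $-\Psi$ be a subgradient at $F_0$ of whichever function is larger there. After adding $\Psi$, that function is minimized at $F_0$. The minimum of the other is lower by at least $|J_N(F_0)-J(F_0)|$. Now apply Theorem~\ref{thm:lower}.
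\end{proof}

\subsection{Discussion}
The transition at $1/\sqrt2$ is visible in \eqref{eq:step}. At $\vartheta=1/(1+\alpha)$, the contribution of the time scale $2^{-m}$ is proportional to $2^{m(1-2\alpha^2)/(2+2\alpha)}$. For $\alpha<1/\sqrt2$ the finest scale $1/N$ dominates, and this is the scale of the one-window lower bound. For $\alpha>1/\sqrt2$ the coarse scales dominate. The matching lower bound uses many windows, with only a small power of $N$ cells in each.

\begin{remark}
Our results count scenarios, that is, the factor $N$ in the cost of each iteration in \cite[Section 7]{ZHP}. The construction uses about $N^2$ exact Brownian paths and their contact sets. It is performed once and then serves every problem in Corollary~\ref{cor:value}(a). We do not claim that it lowers the total cost of solving one problem from scratch.
\end{remark}

\begin{remark}
The lower bounds concern the objective and its optimal value. They do not bound the optimality gap of a minimizer from below.
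\end{remark}

\section{Conclusions and Future Directions}\label{sec:conc}
For scalar reflected Brownian motion with convex Lipschitz running and terminal costs, and drifts in $\mathcal F_\alpha$ with $1/2<\alpha\le1$, choosing the scenarios raises the exponent of the uniform error from $1/2$ to $\rho(\alpha)$ and no further. For any feasible set containing $\mathcal F_{1/2}$, the error is at least $cN^{-1/2}$.

Three questions remain open. The first is the exponent for $\alpha>1$, which we have placed between $3/4$ and $(2\alpha+1)/(2\alpha+2)$. The second is the exponent for queueing networks, where the state depends on a sequence of busy periods. The third is whether comparable scenario sets can be built in time nearly linear in $N$.

\appendix

\section{Proofs from Section~\ref{sec:contact}}\label{app:contact}

\subsection{Proof of Lemma~\ref{lem:intensity}}
We first show that
\begin{equation}\label{eq:barrier}
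\Pp(B_v\ge-\delta-v^\alpha\text{ for all }v\le r)\le C\delta/\sqrt r,\qquad\delta>0,\quad0<r\le1 .
\end{equation}
Since $\alpha>1/2$, the function $v^\alpha$ lies in the Cameron--Martin space. Integration by parts gives $\int_0^r\alpha v^{\alpha-1}dB_v=\int B_v\,\mu(dv)$, where $\mu$ is the positive measure on $(0,r]$ with density $\alpha(1-\alpha)v^{\alpha-2}$ and an atom of mass $\alpha r^{\alpha-1}$ at $r$. Note that $A:=\int\sqrt v\,\mu(dv)\le C$.

Let $Y$ be a three-dimensional Brownian motion and put $R_v=|(\delta,0,0)+Y_v|$. This Bessel process is the $h$-transform of Brownian motion killed at zero. By the Cameron--Martin formula, the probability in \eqref{eq:barrier} is at most
\[
\E\Big[\one\{\delta+B\ge0\text{ on }[0,r]\}\,e^{\int B\,d\mu}\Big]=\E\Big[\frac\delta{R_r}\,e^{\int(R-\delta)\,d\mu}\Big].
\]
We have $R_v-\delta\le|Y_v|$, and $\E R_r^{-2}\le\E|Y_r|^{-2}=1/r$ by Anderson's inequality. Jensen's inequality gives $\E e^{2\int|Y|d\mu}\le\E e^{2A|Y_1|}\le C$. So \eqref{eq:barrier} follows from the Cauchy--Schwarz inequality. Letting $\delta\downarrow0$, and reversing time, shows that almost surely $0,t\notin\mathcal K_t(B)$.

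Now cut $[0,t]$ into intervals of equal length $h$. Choose $k$ of them, $[a_j,a_j+h]$, in increasing order, not touching one another or the endpoints of $[0,t]$. Let $\delta_j$ be $h^\alpha$ plus the oscillation of $B$ on the $j$th interval. The $\delta_j$ are independent, and $\E\delta_j^2\le Ch$. If the $j$th interval meets $\mathcal K_t(B)$, then
\[
B_{a_j+h+v}-B_{a_j+h}\ge-\delta_j-v^\alpha,\qquad B_{a_j-v}-B_{a_j}\ge-\delta_j-v^\alpha
\]
for all $v\ge0$ that keep the time in $[0,t]$.

Condition on the $\delta_j$, which are independent of the increments outside the chosen intervals. Apply \eqref{eq:barrier} on $[0,a_1]$, on $[a_k+h,t]$, and on the first and last thirds of each gap between chosen intervals. If the $j$th gap has length $r_j'$, the increment over its middle third has density at most $C/\sqrt{r_j'}$. Consequently, on the event that all $k$ intervals meet $\mathcal K_t(B)$, the gap increments $x_j'=B_{a_{j+1}}-B_{a_j+h}$ have a sub-probability density at most
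\[
C^k\,\E\prod_j\delta_j^2\cdot\frac{\prod_{j<k}(r_j')^{-3/2}}{\sqrt{a_1(t-a_k-h)}}\le(C_0h)^k\,\frac{\prod_{j<k}(r_j')^{-3/2}}{\sqrt{a_1(t-a_k-h)}} .
\]

Let $f\ge0$ be continuous with compact support in $\{0<u_1<\dots<u_k<t\}\times\mathbb R^{k-1}$. Sum $f(a,x')$ over the choices of $k$ intervals that all meet $\mathcal K_t(B)$. For small $h$, any finitely many distinct tuples of contact points lie in distinct tuples of intervals. So the lower limit of this sum, as $h\to0$, dominates the sum in the lemma.

Fatou's lemma and convergence of Riemann sums give the stated inequality for such $f$, without the indicators. This is an inequality between Radon measures, so it extends to all Borel $f\ge0$. Finally, any two contact points satisfy $|B_u-B_v|\le|u-v|^\alpha$, so the indicators may be inserted. \qed

\subsection{Proof of Proposition~\ref{prop:patterns}}
\emph{Kernels.}
Let $\lambda\ge0$. For points $p=(u,y)$ and $p'=(u',y')$ of the strip with $0<u<u'<t$, put $r=u'-u$ and
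\[
q_\lambda(p,p')=C_0\,e^{-\lambda r}r^{-3/2}\sqrt{\frac{t-u}{t-u'}}\;\one\{|y'-y|\le r^\alpha\}.
\]
Put $q_\lambda=0$ otherwise. Let $\bar q_\lambda$ be the mirror image, defined for $0<u'<u<t$ with $r=u-u'$ and the factor $\sqrt{u/u'}$. Every estimate below holds for $\bar q_\lambda$ by the same proof. Let $\nu_t(du)=du/\sqrt{u(t-u)}$ on $(0,t)$. Its total mass is less than $4$.

The square roots telescope, and $\sum_jr_j\le1$. By Lemma~\ref{lem:intensity}, the mean measure of $(u_i,(p_j)_{j\ne i})$ over increasing $k$-tuples of contact points is therefore at most
\begin{equation}\label{eq:markov}
C_0e^\lambda\,\nu_t(du_i)\prod_{j>i}q_\lambda(p_{j-1},p_j)\,dp_j\prod_{j<i}\bar q_\lambda(p_{j+1},p_j)\,dp_j,\qquad p_i=(u_i,0).
\end{equation}
Define $\kappa_\lambda(Q,Q')=\sup_{p\in Q}\int_{Q'}q_\lambda(p,p')\,dp'$, and define $\bar\kappa_\lambda$ likewise. Put $Q_i=I\times\{0\}$. Integrating \eqref{eq:markov} from the outermost points inward gives
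\begin{equation}\label{eq:pattern}
\Pp(E_\pi)\le C_0e^\lambda\,\nu_t(I)\prod_{j>i}\kappa_\lambda(Q_{j-1},Q_j)\prod_{j<i}\bar\kappa_\lambda(Q_{j+1},Q_j).
\end{equation}

Let $\varphi_n(r)=r^{-3/2}\min(2^{-n},r)^\alpha$. Since $\alpha\le1$, the function $\sqrt r\,\varphi_n(r)$ is nonincreasing. With $r'=t-u'$, it follows that
\[
\varphi_n(r)\sqrt{(r+r')/r'}\le\sqrt2\,\varphi_n(\min(r,r')).
\]
Also $2^{-\alpha n}\le\eta_n\le2\cdot2^{-\alpha n}$. So for a box $Q'$ of level $n$ with column $I'$,
\begin{equation}\label{eq:kernel}
\int_{Q'}q_\lambda(p,p')\,dp'\le C\int_{I'\cap(u,t)}e^{-\lambda\min(r,r')}\varphi_n(\min(r,r'))\,du' .
\end{equation}
The right side is at most $C\int_0^\infty\varphi_n$. Applying \eqref{eq:kernel} also to the two boxes of level $0$, which cover the strip, we obtain
\begin{equation}\label{eq:two}
\kappa_0(Q,Q')\le C2^{-(\alpha-1/2)n},\qquad\sup_p\int q_\lambda(p,p')\,dp'\le\Omega(\lambda):=C\int_0^1e^{-\lambda r}r^{\alpha-3/2}dr .
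\end{equation}
Note that $\Omega(\lambda)\to0$ as $\lambda\to\infty$.

\emph{Parts (a) and (b).}
By \eqref{eq:markov} and \eqref{eq:two}, $\E\binom{K_t(B)}k\le4C_0e^\lambda\Omega(\lambda)^{k-1}$ for $k\ge1$. Choose $\lambda$ with $A\Omega(\lambda)<1$ and use $A^K=\sum_k(A-1)^k\binom Kk$. This proves (a).

A path with $K_t(z)=k$ lies in at most one pattern for each choice of $i$ and of the levels $(n_j)_{j\ne i}$. By \eqref{eq:pattern} and \eqref{eq:two}, that pattern has probability at most $C^k2^{-(\alpha-1/2)\sum_jn_j}$. Raising this to the power $\eps$ and summing proves (b).

\emph{Part (c): the family.}
Fix a dyadic interval $I$ of length $2^{-m}$ and put $\gamma(u)=H(I)-H(u)$. A contact point $u_i\in I$ is the unique minimizer of $z+H$ on $\mathcal K_t(z)$ exactly when every $p_j$, $j\ne i$, lies strictly above the graph of $\gamma$.

Call a box $I'\times[y,y+\eta_n)$ of level $n$ \emph{clear} if $y\ge\sup_{I'}\gamma+\eta_n$. Let $\mathcal W_I$ be the set of clear boxes that are not contained in a clear box of lower level. This is a Whitney-type decomposition. Since $\gamma$ is constant on columns of length $2^{-m}$, the boxes of $\mathcal W_I$ partition the part of the strip strictly above the graph.

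Let $\Pi_t(H)$ consist of all patterns $(k,i,I,(Q_j))$ with every $Q_j\in\mathcal W_I$. Membership is decided by finitely many inequalities in the values of $H$, so it is Borel. The sets $E_\pi$ are disjoint, and $u_i$ is the unique minimizer on each. Almost surely, $\mathcal K_t(B)$ is finite by (a), and $B+H$ takes distinct values on it by Lemma~\ref{lem:intensity} with $k=2$. So the sets $E_\pi$ have total probability one.

If a box of $\mathcal W_I$ has level $n\ge1$, its parent at level $n-1$ is not clear. The oscillation of $\gamma$ on the parent's column is at most $2\eta_{n-1}$. Thus every point $(u',y')$ of the box satisfies
\begin{equation}\label{eq:whitney}
\gamma(u')+\eta_n\le y'\le\gamma(u')+4\eta_{n-1}\le\gamma(u')+8\eta_n .
\end{equation}
In particular, at each level every column carries at most $8$ boxes of $\mathcal W_I$.

\emph{Part (c): the one-step sum.}
Fix $\vartheta'\in(\frac1{1+\alpha},\vartheta)$. We claim that
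\begin{equation}\label{eq:claim}
\sum_{Q'\in\mathcal W_I}\kappa_0(Q,Q')^{\vartheta'}\le C\qquad\text{for }Q\in\mathcal W_I\text{ and for }Q=I\times\{0\}.
\end{equation}
Let $I_Q$ be the column of $Q$, with $I_Q=I$ in the second case, and let $b$ be its right endpoint. Fix a level $n$. We show that for all but boundedly many boxes $Q'\in\mathcal W_I$ of level $n$,
\begin{equation}\label{eq:sep}
r\ge|u'-b|/4\qquad\text{whenever }p\in Q,\ p'\in Q',\ q_0(p,p')>0 .
\end{equation}
There are three cases for the column $I'$ of $Q'$.
\begin{enumerate}
\item If $I'$ is disjoint from $I_Q$, then either $q_0=0$ or $r\ge u'-b\ge0$.
\item At most one column of level $n$ contains $I_Q$. We count its boxes as exceptions.
\item Suppose $I'\subsetneq I_Q$. Then $Q$ is a clear box of some level $n_0<\min(n,m)$, and $|I_Q|=2^{-n_0}$. If $n<n_0+10$, there are at most $2^{10}$ such columns, and we count their boxes as exceptions. Otherwise $\eta_n\le\eta_{n_0}/16$. Since $Q$ is clear, \eqref{eq:whitney} gives
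\[
r^\alpha\ge y-y'\ge\eta_{n_0}-8\eta_n\ge2^{-\alpha n_0}/2 .
\]
Hence $r\ge2^{-n_0}/4\ge|u'-b|/4$.
\end{enumerate}

When \eqref{eq:sep} holds, \eqref{eq:kernel} gives
\[
\kappa_0(Q,Q')\le C\int_{I'}\big[\varphi_n(|u'-b|)+\varphi_n(|u'-t|)\big]\,du' .
\]
Split $I'$ into dyadic intervals of length $2^{-n}$, and use the subadditivity of $x\mapsto x^{\vartheta'}$. An interval at distance at least $j2^{-n}$ from $b$ contributes at most $C2^{-(\alpha-1/2)n}(1+j)^{-3/2}$ to the first integral. The same holds for $t$ and the second integral. The exceptional boxes are bounded by \eqref{eq:two}. Since $3\vartheta'/2<1$, the boxes of level $n$ contribute to \eqref{eq:claim} at most
\[
C\,2^{-(\alpha-1/2)\vartheta'n}\sum_{j=0}^{2^n}(1+j)^{-3\vartheta'/2}\le C\,2^{-((1+\alpha)\vartheta'-1)n}.
\]
This is summable in $n$, which proves \eqref{eq:claim}.

\emph{Part (c): conclusion.}
Since $\kappa_\lambda\le\min\{\kappa_0,\Omega(\lambda)\}$, \eqref{eq:claim} implies
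\[
\sum_{Q'\in\mathcal W_I}\kappa_\lambda(Q,Q')^\vartheta\le C\,\Omega(\lambda)^{\vartheta-\vartheta'}.
\]
Choose $\lambda=\lambda(\alpha,\vartheta)$ so that this sum and its mirror image are at most $1/2$. Then \eqref{eq:pattern} and H\"older's inequality give
\[
\sum_{\pi\in\Pi_t(H)}\Pp(E_\pi)^\vartheta\le C\sum_I\nu_t(I)^\vartheta\sum_{k\ge1}k\,2^{-(k-1)}\le C\,2^{m(1-\vartheta)}.
\]
This completes the proof. \qed

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:spread}}
Let $M_j=\max_{A_j}W$. Let $\tau_j$ be the almost surely unique point of $A_j$ where it is attained, and let $I_j^*$ be the cell containing $\tau_j$. Consider the events
\begin{align*}
\mathcal E_0&=\Big\{\max_j|M_j-M_1|\le2\xi_0,\ \text{ and }W\le M_1-8\xi_0\text{ outside the windows}\Big\},\\
\mathcal E_1&=\big\{\text{for all }j,\ \tau_j\text{ is on the plateau of }I_j^*\text{ and }W\le M_j-\eta\text{ on }A_j\setminus I_j^*\big\}.
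\end{align*}
The event $\mathcal E_0$ contains a uniform neighborhood of a path that vanishes outside the windows and has a peak of height $10\xi_0$ in each. So $p_0:=\Pp(\mathcal E_0)>0$, and $p_0$ does not depend on $n$, $\delta$ or $c_0$.

\emph{The event $\mathcal E_1$ is likely.}
Each $\tau_j$ has an arcsine density, and the points of $A_j$ off the plateaus have total length at most $2\delta$. Fix $\delta$ so that, for every $n$, all the $\tau_j$ lie on plateaus with probability at least $1-p_0/4$.

Given $\tau_j$, the two pieces of $M_j-W$ in $A_j$, read outward from $\tau_j$, are Brownian meanders~\cite{De}. The standard meander has density $\sqrt{\pi/2}\,R_1^{-1}$ with respect to the three-dimensional Bessel process $R$ on $[0,1]$ started at zero~\cite{Im}. This process satisfies $\E R_1^{-2}=1$ and
\[
\Pp\Big(\inf_{v\ge r}R_v\le\eta\Big)\le\eta\,\E R_r^{-1}\le\eta/\sqrt r .
\]
Brownian scaling and the Cauchy--Schwarz inequality now give
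\[
\Pp\big(W_u>M_j-\eta\text{ for some }u\in A_j\text{ with }|u-\tau_j|\ge\delta\ell\big)\le C\big(\eta/\sqrt{\delta\ell}\big)^{1/2}.
\]
Since $\alpha\ge1/2$, we have $\eta/\sqrt{\delta\ell}\le c_0/\sqrt{\delta a}$. For small enough $c_0$, the event $\mathcal E=\mathcal E_0\cap\mathcal E_1$ therefore has probability at least $p_0/2$ for every $n$.

\emph{Part (a).}
Let $U_1$ be uniform on $[3\xi_0,5\xi_0]$, and let $U_2,\dots,U_k$ be uniform on $[-\eta/4,\eta/4]$, all independent of each other and of $W$. Put
\[
S^*=\{I_1^*,\dots,I_k^*\},\qquad\xi_1^*=U_1,\qquad\xi_j^*=U_1+M_1-M_j+U_j\quad(j\ge2).
\]
On $\mathcal E$ we have $\xi^*\in[0,8\xi_0]^k$, because $\eta\le\xi_0$. Also on $\mathcal E$, in the notation of Lemma~\ref{lem:mixed} and for every $\sigma$,
\begin{align*}
b_{I_j^*}(W)+\xi_j^*&=M_j+\eta+\xi_j^*\ge M_1+U_1+\tfrac34\eta,\\
o&\le\max_j(M_j+\xi_j^*)\le M_1+U_1+\tfrac14\eta .
\end{align*}
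So $\min_\sigma\Delta_{S^*}(W;\xi^*,\sigma)\ge\eta/2$ on $\mathcal E$. Given $W$, the vector $\xi^*$ is uniform on a set of volume $2\xi_0(\eta/2)^{k-1}$. Hence
\begin{equation}\label{eq:mass}
\int_{\mathcal U}\underline\Delta\ \ge\ 2\xi_0(\eta/2)^k\;\Pp\big(\mathcal E,\ (S^*,\xi^*)\in\mathcal U\big).
\end{equation}

The $\tau_j$ are independent and have densities. Given the increments of $W$ inside the windows, its increments across the gaps are independent nondegenerate Gaussian variables. Therefore
\[
\big(\tau_1,\dots,\tau_k,\ U_1,\ U_1+M_1-M_2,\dots,\ U_1+M_1-M_k\big)
\]
has a density on $\mathbb R^{2k}$, which does not depend on $n$. Choose $v_0$ so that this vector lies in any given set of volume at most $v_0$ with probability at most $p_0/4$.

Replacing each transversal by the product of its cells turns the complement of $\mathcal U$ into a subset of $\mathbb R^{2k}$ of volume at most $\ell^kv_0n^k\le v_0$. Conditioning on $U_2,\dots,U_k$ only translates this set. So the probability in \eqref{eq:mass} is at least $p_0/4$, which proves (a).

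\emph{Part (b).}
The raised cells have total length at most $v_0$, and $2\xi_0\le1$. By the choice of $v_0$, the point $\tau_1$ lies in a raised cell with probability at most $p_0/4$. If it does not, and $\mathcal E$ occurs, then
\[
\mathsf m(W+H_{0,\one})=M_1+\eta,\qquad\mathsf m(W+H_{0,\sigma})=M_1.
\]
The difference of these two maxima is always nonnegative, so its mean is at least $\eta p_0/4$. \qed

\end{document}
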